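\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newcommand{\K}{\mathbb{K}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ark}{\widetilde{\operatorname{rk}}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\MM}[1]{\langle #1,#1,#1\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Fast matrix multiplication via sparse decompositions:\\
algebraic circuits of bounded depth do not reach the exponent $\omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a bilinear map of format at most $d\times d\times d$, computed over any field by a circuit of depth $D$ with $W$ wires and arbitrary polynomial gates, has asymptotic rank at most $DW(d/W)^{\kappa}$. Here $\kappa=(1-\omega/3)^D$ and $\omega$ is the exponent of matrix multiplication.
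It follows that multiplying $n\times n$ matrices in depth $D$ takes $\Omega(n^{\omega+\varepsilon_D})$ wires, with $\varepsilon_D>0$, whatever the value of $\omega$. If $\omega=2$, this conclusion rests on a recent lower bound for Kronecker powers, which we quote.
As a consequence, the best exponent for the number of non-zeros of a bilinear algorithm whose coefficient matrices are split into $D$ factors decreases strictly with $D$, from $3$ towards $\omega$. If $\omega>2$, its distance to $\omega$ is $2^{-\Theta(D)}$.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper is about the linear part of fast matrix multiplication, and about how far it can be compressed by splitting it into a fixed number of sparse factors.

Such factorizations are a main tool for lowering leading constants. Karstadt and Schwartz~\cite{KS17} split each coefficient matrix into a change of basis and a sparser remainder. Beniamini and Schwartz~\cite{BS19} allowed rectangular factors, and more of them. For the $4\times4$ algorithm with $48$ products, Dumas, Pernet, Sedoglavic, Stapleton and Tichavsk\'y~\cite{DPSST26} reach the constant $17/3$ with two factors, by trading the inner dimension against the cost of the remainder. They observe that their changes of basis could be factored again.

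One may thus ask whether some fixed number of factors is already as good as any number, when the algorithm itself can be chosen freely for each size $n$. In terms of circuits: \emph{is the exponent $\omega$ attained in bounded depth?}

The known lower bounds do not decide this. Cubic bounds hold in depth two~\cite{Juk10}. For an arbitrary constant depth $D$, Raz and Shpilka~\cite{RS03} proved that the number of wires exceeds $n^2$ by a very slowly growing factor. The recent polynomial lower bounds for Kronecker powers~\cite{Tom26,WHT26} raise this to $n^{2+\Omega(1/D^2)}$, see Lemma~\ref{lem:superquad}. But $\omega$ may be as large as $9/4$, the upper bound of~\cite{OAI26,ABZ26}. If $\omega>2$ and $D$ is large, these bounds are all weaker than the bound $n^\omega$ that holds in every depth.

We answer the question negatively, without determining $\omega$. Over every field, a circuit of depth $D$ for the $n\times n$ product has at least
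\begin{equation}\label{eq:headline}
\frac{1}{3D}\,n^{\omega+5^{-D}/(64D^2)}
\end{equation}
wires. The reason is that a shallow circuit of superquadratic size can always be turned into a polynomially faster algorithm.

\subsection{Context: sparse decompositions and shallow circuits}
Fix a field $\K$. We identify a bilinear map with its trilinear form $T(x,y,z)$, where $x$ and $y$ are the operands and $z$ has one variable per output. We call $x,y,z$ the three \emph{modes}. The \emph{rank} $\rk T$ is the least number of products in a bilinear algorithm for $T$, and the \emph{asymptotic rank} is $\ark\,T=\lim_k(\rk T^{\otimes k})^{1/k}\le\rk T$. For the tensor $\MM n$ of the $n\times n$ product, $\ark\,\MM n=n^\omega$ and $\rk\MM n=n^{\omega+o(1)}$, see~\cite[Ch.~15]{BCS97}. Throughout, we write
\begin{equation}
\tau=\frac{\omega}{3},\qquad \kappa_D=(1-\tau)^D .
\end{equation}
Since $2\le\omega<2.376$~\cite{CW90}, we have $5^{-D}\le\kappa_D\le3^{-D}$.

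A \emph{circuit} is a directed acyclic graph. Its inputs are sources, one for each variable of $x$ and $y$. Every other node is a gate, which applies an arbitrary polynomial over $\K$ to the values of its predecessors. The outputs are distinct sinks, and their values must equal the required bilinear forms as polynomials. Edges are called \emph{wires}. The depth of a node is the length of a longest path ending there, and the depth of the circuit is the largest depth of a node. Ordinary arithmetic circuits, with weighted sums and products of unbounded fan-in, are a special case. In a \emph{linear circuit}, each gate is a linear combination of its predecessors (and is zero if it has none).

A bilinear algorithm for $\MM n$ with $r$ products is given by its \textsc{lrp} representation. This consists of three $r\times n^2$ matrices $\mat L,\mat R,\mat P^{\intercal}$ such that
\begin{equation}\label{eq:lrp}
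\MM n=\sum_{p=1}^{r}(\mat Lx)_p\,(\mat Ry)_p\,(\mat P^{\intercal}z)_p .
\end{equation}
A \emph{$D$-fold decomposition} writes each $\mat X\in\{\mat L,\mat R,\mat P^{\intercal}\}$ as $\mat X_1\cdots\mat X_D$, with arbitrary inner dimensions. Thus $D=1$ is the plain representation, and $D=2$ has the shape $\mat X_{\rm alt}\mat X_{\rm cob}$ of a square or rectangular alternative basis. Let $s_D(n)$ be the least total number of non-zeros of the $3D$ factors, over all algorithms and all their $D$-fold decompositions. We set
\begin{equation}
\omega_D=\inf\{w:\ s_D(n)=O(n^w)\}.
\end{equation}

\subsection{Contributions: separating every bounded depth from $\omega$}
The proofs combine three existing ideas.
\begin{itemize}
\item Products that share a linear form count for less, asymptotically, than unrelated products. This follows from Strassen's asymptotic spectrum~\cite{Str88}. Kauers, Moosbauer and Wood~\cite{KMW26} exploit such sharing in concrete small schemes.
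\item The gates of a shallow circuit can be sorted by their degrees, as in~\cite{DDPW83,RS03}. Cutting a linear circuit into pieces and charging a price to each piece is the approach of Tomar~\cite{Tom26}. Our price is a spectral point at which the asymptotic rank is attained. This point is not known explicitly, and does not need to be.
\item Recursion levels of geometrically increasing lengths give good upper bounds in small depth, as Parekh, Phillips, James and Aimone~\cite{PPJA18} showed for threshold circuits.
\end{itemize}

The first result holds for all bilinear maps.

\begin{theorem}\label{thm:speedup}
Let $T$ have at most $d$ variables in each mode. If $T$ is computed by a circuit of depth at most $D\ge1$ with at most $W\ge1$ wires, then $\rk T\le W$ and
\begin{equation}\label{eq:speedup}
\ark\,T\le D\,W\left(\frac dW\right)^{\kappa_D}.
\end{equation}
\end{theorem}

The speed-up theorem of Coppersmith and Winograd~\cite{CW82}, recently extended by Alman and Li~\cite{AL26}, shows that no single bilinear algorithm attains $\omega$. Its gain in the exponent tends to zero as the base case grows, so it does not exclude that a family of circuits attains $\omega$. The gain in~\eqref{eq:speedup} is a power of $W/d$ whose exponent does not depend on the size of $T$.

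\begin{theorem}\label{thm:circuits}
For all $n\ge2$ and $D\ge1$, a circuit of depth at most $D$ for $\MM n$ has at least
\begin{equation}\label{eq:circuits}
\frac1{3D}\,n^{\omega+\kappa_D\max\{\omega-2,\ 1/(64D^2)\}}
\end{equation}
wires. In particular~\eqref{eq:headline} holds, and circuits with $n^\omega(\log n)^{O(1)}$ wires have depth $\Omega(\log\log n)$.
\end{theorem}

\begin{theorem}\label{thm:hierarchy}
We have $3=\omega_1>\omega_2>\omega_3>\cdots$ and, for all $D\ge1$,
\begin{equation}\label{eq:hierarchy}
\kappa_D\max\left\{\omega-2,\ \frac1{256D^2}\right\}
\ \le\ \omega_D-\omega\ \le\
\min\left\{\left(\frac2\omega\right)^{D-1},\ \frac2{D+1}\right\}.
\end{equation}
\end{theorem}

So every additional factor lowers the exponent, and no number of factors reaches $\omega$. The second entry of each maximum in~\eqref{eq:circuits} and~\eqref{eq:hierarchy} uses a lower bound from the preprint~\cite{WHT26}, stated below as Theorem~\ref{thm:kron}. Theorem~\ref{thm:speedup}, the first entry of each maximum and the upper bounds do not use it. Table~\ref{tab:summary} displays the two cases.

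\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Case & Lower bound on $\omega_D-\omega$ & Upper bound on $\omega_D-\omega$ & Uses~\cite{WHT26}\\
\midrule
$\omega>2$ & $(\omega-2)(1-\omega/3)^D$ & $(2/\omega)^{D-1}$ & no\\
$\omega=2$ & $1/(256D^2)$ & $2/(D+1)$ & yes\\
\bottomrule
\end{tabular}
\caption{The cost of using only $D$ factors. The lower bound for $\omega=2$ is~\eqref{eq:sDquad}, a direct consequence of~\cite{WHT26}. The one for $\omega>2$ is new.}\label{tab:summary}
\end{table}

\section{Tensor decompositions with few distinct linear forms}
A tensor is a \emph{restriction} of another one if it is obtained from it by a linear substitution in each mode. A \emph{spectral point} is a map $\Phi$ from tensors over $\K$ to non-negative reals that is additive on direct sums, multiplicative on tensor products, does not increase under restriction, and satisfies $\Phi(\MM1)=1$. We use the following duality.

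\begin{theorem}[Strassen~\cite{Str88}]\label{thm:strassen}
For every tensor $T$ over $\K$, $\ark\,T$ is the maximum of $\Phi(T)$ over all spectral points~$\Phi$.
\end{theorem}

A sum of tensors is a restriction of their direct sum. Hence
\begin{equation}\label{eq:subadd}
\Phi(T+T')\le\Phi(T)+\Phi(T').
\end{equation}

\subsection{Cheap modes}
Let $E^x_\mu=x_1\sum_{i=1}^{\mu}y_iz_i$, and define $E^y_\mu$ and $E^z_\mu$ by shifting the modes cyclically. We call the mode $x$ \emph{cheap} for $\Phi$ if $\Phi(E^x_\mu)\le\mu^\tau$ for all $\mu\ge1$, and likewise for $y$ and $z$. The next lemma is standard~\cite{Str88}.

\begin{lemma}\label{lem:cheap}
Every spectral point has a cheap mode. Moreover, for each $n$ and each prescribed mode, there is a spectral point $\Phi$ with $\Phi(\MM n)=n^\omega$ for which this mode is cheap.
\end{lemma}

\begin{proof}
The function $f(\mu)=\Phi(E^x_\mu)$ is non-decreasing, with $f(1)=1$ and $f(\mu\nu)=f(\mu)f(\nu)$. Write $f(2)=2^{\theta_x}$. Enclosing $\mu^k$ between consecutive powers of $2$ and letting $k$ grow gives $f(\mu)=\mu^{\theta_x}$. Define $\theta_y$ and $\theta_z$ in the same way.

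The tensor $E^x_2\otimes E^y_2\otimes E^z_2$ is isomorphic to $\MM2$. By Theorem~\ref{thm:strassen}, $\theta_x+\theta_y+\theta_z\le\omega$. One of the three numbers is therefore at most $\tau$.

For the second claim, take $\Phi$ with $\Phi(\MM n)=n^\omega$. Composing $\Phi$ with a cyclic shift of the modes gives another spectral point. It has the same value at $\MM n$, since this tensor is isomorphic to its cyclic shifts. A suitable shift moves a cheap mode to the prescribed place.
\end{proof}

\subsection{Inner dimension against total rank}
\begin{lemma}\label{lem:slices}
Let the mode $x$ be cheap for $\Phi$. Let $U=\sum_u\ell_u(x)M_u(y,z)$ be a sum of at most $h$ terms, where the $\ell_u$ are linear forms and the $M_u$ are bilinear forms with $\sum_u\rk M_u\le m$. Then
\begin{equation}
\Phi(U)\le h^{1-\tau}m^\tau .
\end{equation}
\end{lemma}

\begin{proof}
A non-zero term with $\rk M_u=\mu_u$ is a restriction of $E^x_{\mu_u}$. By~\eqref{eq:subadd}, $\Phi(U)\le\sum_u\mu_u^\tau$. H\"older's inequality bounds this sum by $h^{1-\tau}m^\tau$.
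\end{proof}

\begin{remark}
Suppose that $\mat L=\mat L_{\rm alt}\mat L_{\rm cob}$ in~\eqref{eq:lrp}, with inner dimension $h$. Taking the entries of $\mat L_{\rm cob}x$ as the forms $\ell_u$ gives
\[
n^\omega\le h^{1-\tau}\nnz(\mat L_{\rm alt})^\tau,
\]
where $\nnz$ counts non-zeros. Thus, if $\mat L_{\rm alt}$ has $n^{\omega+o(1)}$ non-zeros, then $h\ge n^{\omega-o(1)}$. The next section extends this obstruction to several layers.
\end{remark}

\section{Shallow straight-line programs}
\subsection{Cutting a linear circuit by fan-in}
A circuit has few gates of large fan-in, so Lemma~\ref{lem:slices} applies to the terms that use them. A gate of small fan-in can instead be replaced by its predecessors, at a moderate cost in total rank. We alternate these two steps, with thresholds chosen so that all the pieces obey the same bound.

\begin{lemma}\label{lem:cut}
Consider a linear circuit in the variables $x$, with at most $d$ inputs and at most $W\ge d$ wires. Let $\ell_u(x)$ be the value of its node $u$. Suppose that
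\begin{equation}\label{eq:shape}
T=\sum_u\ell_u(x)M_u(y,z),\qquad \sum_u\rk M_u\le W,
\end{equation}
where $u$ ranges over nodes of depth at most $D-1$. If the mode $x$ is cheap for $\Phi$, then
\[
\Phi(T)\le DW(d/W)^{\kappa_D}.
\]
The same statement holds for the modes $y$ and $z$.
\end{lemma}

\begin{proof}
Put $\beta=1-\tau$ and $K=W/d\ge1$. For $0\le t\le D-1$, define
\begin{equation}\label{eq:thresholds}
F_t=K^{\beta^{D-1-t}}\ge1,\qquad
m_t=W\prod_{s<t}F_s=W\,K^{(\beta^{D-t}-\beta^D)/\tau}.
\end{equation}
We construct tensors $T_0=T,T_1,\dots,T_{D-1}$ of the form $T_t=\sum_u\ell_uM_{t,u}$, in which only nodes of depth at most $D-1-t$ occur and $\sum_u\rk M_{t,u}\le m_t$. For $t=0$ this is~\eqref{eq:shape}.

Let $t<D-1$. Let $U_t$ be the sum of the terms of $T_t$ whose node has fan-in larger than $F_t$. There are at most $W/F_t$ such nodes. Set $T_{t+1}=T_t-U_t$. For each gate $u$ that remains, substitute its definition $\ell_u=\sum_{v\to u}c_{vu}\ell_v$:
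\[
\ell_uM_{t,u}=\sum_{v\to u}\ell_v\cdot c_{vu}M_{t,u}.
\]
This produces at most $F_t$ terms, each attached to a node of smaller depth and with a bilinear form of rank at most $\rk M_{t,u}$. Terms attached to inputs are kept unchanged. Now collect the terms attached to the same node. Since rank is subadditive, the total rank is at most $F_tm_t=m_{t+1}$. All the nodes that occur have depth at most $D-2-t$. So $T_{t+1}$ has the required form.

Finally set $U_{D-1}=T_{D-1}$. It involves only nodes of depth $0$, and those that are not inputs have value zero. Thus it has at most $d=W/F_{D-1}$ non-zero terms.

We have obtained $T=U_0+\dots+U_{D-1}$, where $U_t$ has at most $W/F_t$ terms, of total rank at most $m_t$. By Lemma~\ref{lem:slices} and~\eqref{eq:thresholds},
\[
\Phi(U_t)\le\left(\frac W{F_t}\right)^{\beta}m_t^{\tau}
=W\,K^{-\beta^{D-t}}\,K^{\beta^{D-t}-\beta^D}=W\,K^{-\kappa_D}.
\]
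Summing over $t$ with~\eqref{eq:subadd} proves the claim. The argument is symmetric in the modes.
\end{proof}

\subsection{From polynomial gates to three linear circuits}
We now extract the bilinear part of a circuit, as in~\cite{Str73}, while keeping track of its graph.

\begin{lemma}\label{lem:three}
Let $T$ be computed by a circuit of depth at most $D$ with at most $W$ wires. For each of the three modes, $T$ has an expression~\eqref{eq:shape} whose linear forms are in this mode and are values of nodes of depth at most $D-1$ in a linear circuit with at most $W$ wires.
\end{lemma}

\begin{proof}
Work modulo the ideal generated by all products $x_ix_j$ and $y_iy_j$. The value of a node $v$ is then $v^0+v^x+v^y+v^{xy}$. The four parts are respectively constant, linear in $x$, linear in $y$, and bilinear.

Expand the polynomial of a gate $v$ around the constants $(u^0)_{u\to v}$, in the increments $h_u=u^x+u^y+u^{xy}$. A product of three increments vanishes, and $h_uh_w=u^xw^y+w^xu^y$. Hence, in any characteristic, there are constants $c_{uv}$ and $g_{uwv}$ such that
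\begin{equation}\label{eq:taylor}
v^x=\sum_{u\to v}c_{uv}u^x,\qquad
v^y=\sum_{u\to v}c_{uv}u^y,\qquad
v^{xy}=\sum_{u\to v}c_{uv}u^{xy}+Q_v,
\end{equation}
where
\[
Q_v=\sum_{u\to v}\ \sum_{w\to v}g_{uwv}\,u^xw^y .
\]
So the forms $v^x$ and the forms $v^y$ are each computed by a linear circuit on the given graph.

For an output $v$, let $v^z$ be its variable $z_v$. For any other node $u$, let $u^z=\sum_{u\to v}c_{uv}v^z$, the sum being over the successors of $u$. This is a linear circuit on the reversed graph.

Inputs have no bilinear part. Unrolling the last equation of~\eqref{eq:taylor}, the coefficient of $Q_v$ in an output $o$ is the sum, over all paths from $v$ to $o$, of the product of the constants $c$ along the path. This is also the coefficient of $z_o$ in $v^z$. Therefore
\begin{equation}\label{eq:adjoint}
T=\sum_v v^z\,Q_v
=\sum_u u^x\sum_{v:\,u\to v}\Bigl(\sum_{w\to v}g_{uwv}w^y\Bigr)v^z .
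\end{equation}

In the first expression, $\rk Q_v$ is at most the fan-in of $v$, so the ranks add up to at most $W$. A node with $Q_v\ne0$ has a predecessor, so its depth in the reversed graph is at most $D-1$. This settles the mode $z$.

In the second expression, the bilinear form that multiplies $u^x$ has rank at most the fan-out of $u$. If it is non-zero, then $u$ has a successor, and so has depth at most $D-1$. This settles the mode $x$, and the mode $y$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speedup}]
Any expression~\eqref{eq:shape} shows that $\rk T\le W$. This also gives~\eqref{eq:speedup} when $W<d$. Otherwise, take $\Phi$ with $\Phi(T)=\ark\,T$ by Theorem~\ref{thm:strassen}. It has a cheap mode by Lemma~\ref{lem:cheap}. Apply Lemmas~\ref{lem:three} and~\ref{lem:cut} to this mode.
\end{proof}

\subsection{Shallow circuits for matrix multiplication}
For $T=\MM n$, Theorem~\ref{thm:speedup} reads
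\begin{equation}\label{eq:amplify}
\frac W{n^\omega}\ \ge\ \frac1D\left(\frac W{n^2}\right)^{\kappa_D}.
\end{equation}
Any polynomial excess of $W$ over $n^2$ thus yields a polynomial excess over $n^\omega$. If $\omega>2$, the inequality $W\ge n^\omega$ already supplies one. To cover $\omega=2$ as well, we quote the case $q=2$ of the lower bound in~\cite[Corollary~17.14]{WHT26}. A bound of the same order appears in~\cite[Theorem~4.10]{Tom26}.

\begin{theorem}[\cite{WHT26}]\label{thm:kron}
Let $S_\delta(\mat M)$ be the least number of wires of a linear circuit of depth $\delta$ for the matrix $\mat M$. For every field $\K$ and every $\delta\ge1$,
\[
\sup_{0\ne\mat H\in\K^{2\times2}}\ \lim_{k\to\infty}\frac{\log_2S_\delta(\mat H^{\otimes k})}{k}\ \ge\ 1+\frac1{32\delta^2}.
\]
\end{theorem}

This passes to matrix multiplication by a routine reduction.

\begin{lemma}\label{lem:superquad}
For $n\ge2$, a circuit of depth at most $D$ for $\MM n$ has $W\ge\frac1{25}\,n^{2+1/(64D^2)}$ wires.
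\end{lemma}

\begin{proof}
Let $2^m\le n<2^{m+1}$. Take any non-zero $\mat H\in\K^{2\times2}$ and put $\mat G=\mat H^{\otimes m}$. Restrict both operands to their leading $2^m\times2^m$ blocks, and set the first operand to $\mat G$. Taking linear parts, as in~\eqref{eq:taylor}, gives a linear circuit for $\mat B\mapsto\mat G\mat B$ of depth at most $D$ with at most $W$ wires. Feed the transposed result to a second copy, and transpose again. This computes $\mat B\mapsto\mat G\mat B\mat G^{\intercal}$, whose matrix is $\mat H^{\otimes2m}$, in depth at most $2D$ with at most $2W$ wires.

Discard the nodes that do not lead to an output. Each remaining node is an output or has an outgoing wire. Since $W\ge n^2$, at most $3W$ nodes remain. Hence $\mat H^{\otimes2m}$ is a product of $2D$ matrices with at most $5W$ non-zeros each: the $t$-th one to be applied computes the gates of depth $t$ and copies the earlier values, and the last one keeps only the outputs.

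Taking the $k$-th Kronecker power of each factor gives $S_{2D}(\mat H^{\otimes2mk})\le2D(5W)^k$. This holds for all $k$ and all $\mat H$, so Theorem~\ref{thm:kron} yields
\[
\frac{\log_2(5W)}{2m}\ge1+\frac1{128D^2}.
\]
Therefore $5W\ge(n/2)^{2+1/(64D^2)}\ge\frac15\,n^{2+1/(64D^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
Inserting $W\ge n^\omega$ in the right-hand side of~\eqref{eq:amplify} gives
\[
W\ge\frac1D\,n^{\omega+\kappa_D(\omega-2)}.
\]
Inserting Lemma~\ref{lem:superquad} instead, and using $25^{\kappa_D}\le25^{1/3}<3$, gives
\[
W\ge\frac1{3D}\,n^{\omega+\kappa_D/(64D^2)}.
\]
This proves~\eqref{eq:circuits}, and~\eqref{eq:headline} follows from $\kappa_D\ge5^{-D}$. Finally, if $W\le n^\omega(\log n)^c$, then~\eqref{eq:headline} gives
\[
\log n\le64D^2\,5^D\bigl(c\log\log n+\log(3D)\bigr),
\]
which forces $D=\Omega(\log\log n)$.
\end{proof}

\section{Alternative bases with $D$ factors}
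\subsection{The cost of a fixed number of factors}
For bilinear algorithms, it is enough that one of the three matrices is factored. The other two may be applied in any way and at any cost.

\begin{lemma}\label{lem:oneside}
Let $\mat X=\mat X_1\cdots\mat X_D$ be any one of the matrices $\mat L,\mat R,\mat P^{\intercal}$ in~\eqref{eq:lrp}, and let $W=\sum_t\nnz(\mat X_t)$. Then $W\ge n^\omega$ and~\eqref{eq:amplify} holds. In particular, $W\ge\frac1D\,n^{\omega+\kappa_D(\omega-2)}$.
\end{lemma}

\begin{proof}
We treat $\mat X=\mat L$, the other cases being identical. Let the $\ell_u$ be the entries of $\mat L_2\cdots\mat L_Dx$. They are computed in depth at most $D-1$ with at most $W$ wires, and
\[
\MM n=\sum_u\ell_u(x)\sum_p(\mat L_1)_{pu}\,(\mat Ry)_p\,(\mat P^{\intercal}z)_p .
\]
The rank of the inner sum is at most the number of non-zeros in column $u$ of $\mat L_1$. So this is an expression~\eqref{eq:shape}, and $W\ge\rk\MM n\ge n^\omega\ge n^2$. By Lemma~\ref{lem:cheap}, choose $\Phi$ with $\Phi(\MM n)=n^\omega$ for which $x$ is cheap. Lemma~\ref{lem:cut}, with $d=n^2$, gives~\eqref{eq:amplify}.
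\end{proof}

It follows that $s_D(n)\ge n^\omega$ and $n^\omega\le D\,s_D(n)^{1-\kappa_D}n^{2\kappa_D}$. In terms of exponents,
\begin{equation}\label{eq:exponents}
\omega_D\ge\omega,\qquad \omega_D-\omega\ \ge\ \kappa_D(\omega_D-2).
\end{equation}

A $D$-fold decomposition is also a circuit of depth at most $2D$, with one wire per non-zero. Its first $D-1$ layers apply $\mat L_2\cdots\mat L_D$ and $\mat R_2\cdots\mat R_D$. The next layer has one gate per product, which applies a row of $\mat L_1$ and a row of $\mat R_1$ and multiplies the two results. The last $D$ layers apply $\mat P$. Lemma~\ref{lem:superquad} therefore gives
\begin{equation}\label{eq:sDquad}
\omega_D\ge2+\frac1{256D^2}.
\end{equation}

\subsection{The gain from one more change of basis}
\begin{lemma}\label{lem:step}
We have $\omega_1=3$ and, for all $D\ge1$,
\begin{equation}\label{eq:step}
\omega_{D+1}-\omega\le\frac2{\omega_D}\,(\omega_D-\omega).
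\end{equation}
\end{lemma}

\begin{proof}
The classical algorithm has $3n^3$ non-zeros. Conversely, the coefficient of each variable of $x$ in $\MM n$ is a bilinear form of rank $n$. So each of the $n^2$ columns of $\mat L$ has at least $n$ non-zeros. Hence $\omega_1=3$.

To multiply matrices of order $ab$, apply an algorithm for $\MM a$ with $r=\rk\MM a$ products to blocks of order $b$. Compute each block product by a $D$-fold decomposition with $s_D(b)$ non-zeros. Up to the order of the coordinates, each coefficient matrix of the result is
\[
(\mat I_r\otimes\mat X_1)\cdots(\mat I_r\otimes\mat X_D)\,(\mat Y\otimes\mat I_{b^2}),
\]
where $\mat Y$ is the corresponding $r\times a^2$ matrix of the outer algorithm. Thus
\begin{equation}\label{eq:recurrence}
s_{D+1}(ab)\le\rk\MM a\cdot\bigl(s_D(b)+3a^2b^2\bigr).
\end{equation}
The function $s_{D+1}$ is non-decreasing, since operands can be padded with zeros. Take $\eta=1-2/\omega_D\in[0,1)$, $a=\lceil n^\eta\rceil$ and $b=\lceil n^{1-\eta}\rceil$. Both $s_D(b)$ and $a^2b^2$ are then at most $n^{2+o(1)}$. So $\omega_{D+1}\le\eta\omega+2$, which is~\eqref{eq:step}.
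\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Write $e_D=\omega_D-\omega$. The lower bound in~\eqref{eq:hierarchy} follows from~\eqref{eq:exponents} and~\eqref{eq:sDquad}. In particular $e_D>0$ and $\omega_D>2$, so that~\eqref{eq:step} gives $e_{D+1}<e_D$.

For the upper bounds, start from $e_1=3-\omega\le1$. Since $\omega_D\ge\omega$, inequality~\eqref{eq:step} gives $e_D\le(2/\omega)^{D-1}$. Since $\omega_D\ge2+e_D$, it also gives $1/e_{D+1}\ge1/e_D+1/2$, and so $e_D\le2/(D+1)$.
\end{proof}

\begin{remark}
If $\omega>2$, the order $\log\log n$ in Theorem~\ref{thm:circuits} cannot be raised without proving that $\rk\MM n$ is not $O(n^\omega)$. Indeed, suppose that $\rk\MM a\le Ca^\omega$ for all $a$. Whenever $a^2\le4b^{\omega-2}$, inequality~\eqref{eq:recurrence} gives
\[
\frac{s_{D+1}(ab)}{(ab)^\omega}\le C\left(\frac{s_D(b)}{b^\omega}+12\right).
\]
The largest admissible power of two $a$ satisfies $ab\ge b^{\omega/2}$. Starting from $b=2$, and shortening the last step if necessary, we reach any power of two $n$ in $O(\log\log n)$ steps. The resulting circuit has $n^\omega(\log n)^{O(1)}$ wires.
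\end{remark}

\section{Conclusion}
Cutting a circuit by fan-in, and evaluating a spectral point on the pieces, turns any superquadratic lower bound on the wires of bounded-depth matrix multiplication into a lower bound above $n^\omega$. Together with Theorem~\ref{thm:kron} for the case $\omega=2$, this shows that no bounded depth attains the exponent, even with arbitrary polynomial gates. Factoring the coefficient matrices, which was introduced to improve leading constants, thus also lowers the exponent of the best possible sparsity with every additional factor. These statements concern the best algorithm at each size, and have no direct bearing on running times at practical sizes.

Two questions remain open. If $\omega>2$, the rate at which $\omega_D$ converges is only confined between $1-\omega/3$ and $2/\omega$. And we do not know whether circuits of unrestricted depth can have $O(n^\omega)$ wires, that is, whether the optimal exponent has a finite leading constant at all.

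\begin{thebibliography}{99}
\bibitem{AL26} J.~Alman and B.~Li. Asymptotic rank speedup theorems, revisited. arXiv:2605.21738, 2026.
\bibitem{ABZ26} A.~Amanov, M.~van den Berg and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{BS19} G.~Beniamini and O.~Schwartz. Faster matrix multiplication via sparse decomposition. In \emph{SPAA 2019}, pages 11--22.
\bibitem{BCS97} P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{CW82} D.~Coppersmith and S.~Winograd. On the asymptotic complexity of matrix multiplication. \emph{SIAM J. Comput.} 11(3):472--492, 1982.
\bibitem{CW90} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.} 9(3):251--280, 1990.
\bibitem{WHT26} \emph{Depth-size tradeoffs for the Walsh--Hadamard transform}. arXiv:2612.27217, 2026.
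\bibitem{DDPW83} D.~Dolev, C.~Dwork, N.~Pippenger and A.~Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. In \emph{STOC 1983}, pages 42--51.
\bibitem{DPSST26} J.-G.~Dumas, C.~Pernet, A.~Sedoglavic, J.~Stapleton and P.~Tichavsk\'y. Fast matrix multiplication via recursive $\langle4{\times}4{\times}4{:}48\rangle$ algorithms into practice. arXiv:2609.12027, 2026.
\bibitem{Juk10} S.~Jukna. Entropy of operators or why matrix multiplication is hard for depth-two circuits. \emph{Theory Comput. Syst.} 46(2):301--310, 2010.
\bibitem{KS17} E.~Karstadt and O.~Schwartz. Matrix multiplication, a little faster. In \emph{SPAA 2017}, pages 101--110.
\bibitem{KMW26} M.~Kauers, J.~Moosbauer and I.~Wood. Exploiting the structure in tensor decompositions for matrix multiplication. arXiv:2602.11041, 2026.
\bibitem{OAI26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \url{https://github.com/openai/math}, October 2026.
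\bibitem{PPJA18} O.~Parekh, C.~A.~Phillips, C.~D.~James and J.~B.~Aimone. Constant-depth and subcubic-size threshold circuits for matrix multiplication. In \emph{SPAA 2018}, pages 67--76.
\bibitem{RS03} R.~Raz and A.~Shpilka. Lower bounds for matrix product in bounded depth circuits with arbitrary gates. \emph{SIAM J. Comput.} 32(2):488--513, 2003.
\bibitem{Str73} V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264:184--202, 1973.
\bibitem{Str88} V.~Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384:102--152, 1988.
\bibitem{Tom26} T.~S.~Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.
\end{thebibliography}
\end{document}
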